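\documentclass[aps,11pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools,dsfont,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Additive quantification of unextendibility under $k$-extendible channels\\ stops at order three}
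\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unextendible entanglement of Wang, Wang, and Wilde provides finite, additive measures that vanish exactly on two-extendible states and are monotone under two-extendible channels. Those authors asked for a version for $k$-unextendibility. We show that, for the $k$-extendible channels of Kaur, Das, Wilde, and Winter, measures with these properties exist if and only if $k\le3$. For $k=3$ we construct them as semidefinite programs. The obstruction for $k\ge4$ is a sharp simulation theorem: $k$-extendible channels that consume a maximally entangled state of Schmidt rank $d$ can exactly implement all three-extendible channels, of all dimensions, if and only if $d\ge2k-5$. No finite $d$ suffices for all two-extendible channels. It follows that the exact entanglement cost under $k$-extendible channels is the same for all $k\ge3$ and vanishes precisely on three-extendible states. We also show that this collapse disappears under stronger non-signalling constraints.
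\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An entangled state cannot be shared with arbitrarily many parties. The $k$-extendible states, which Alice can share with $k$ Bobs, form a decreasing sequence of sets whose intersection is the set of separable states~\cite{DPS}. Kaur, Das, Wilde, and Winter~\cite{KDWW} made each order $k$ into a resource theory. Its free operations, the $k$-extendible channels, are a semidefinite relaxation of local operations and one-way classical communication (1-LOCC).

The relative entropy measure of that theory never exceeds $\log k$, so it says nothing about rates. Wang, Wang, and Wilde~\cite{WWW} overcame this for $k=2$ by letting the free set depend on the state. Their max-relative entropy and fidelity measures are monotone, faithful, normalized, additive, and given by semidefinite programs (SDPs). They left the extension to larger $k$ open.

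We determine how far it can go: exactly one order. Our contributions are the following.
\begin{enumerate}
\item First, we define the three-unextendible entanglement, a family of monotones under three-extendible channels (Section~\ref{sec:three}). Its max-relative entropy and fidelity versions are normalized, additive, given by SDPs, and zero exactly on three-extendible states.

\item Second, for $k\ge3$, we prove that a maximally entangled state of Schmidt rank $2k-5$ lets $k$-extendible channels implement every three-extendible channel, and that no smaller rank does (Section~\ref{sec:collapse}). Hence every finite additive monotone of order $k\ge3$ is already a monotone of order three, and none is faithful when $k\ge4$. For the smaller class of fully non-signalling $k$-extendible channels, we construct faithful superadditive monotones for every $k\ge4$.

\item Third, we apply these results to exact entanglement dilution (Section~\ref{sec:app}). The cost under $k$-extendible channels can increase from $k=2$ to $k=3$. After that it is constant, even if $k$ grows subexponentially with the number of copies.
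\end{enumerate}

\begin{remark}[Comparison with earlier work]
Singh and Wilde developed the measures of \cite{WWW} for channels and for key distillation~\cite{SW1,SW2,SW3}, keeping a single extra Bob in the measures. The order-$k$ bounds in \cite{KDWW,SHPW} use divergences from the fixed set of $k$-extendible states. Yao et al.~\cite{Yao} quantify $k$-unextendibility through extensions that need not be positive. We know of no earlier finite, additive, faithful monotone of order three, and of no earlier obstruction at higher orders.

Several tools are borrowed. Proving additivity by tensoring dual solutions follows \cite{BT,WWW}, and the condition on support functions that we use was isolated in \cite{FFF}. The test in our simulation is the one of Hayashi, Matsumoto, and Tsuda~\cite{HMT}. Splitting a Gram matrix to build a measurement is a technique from state exclusion~\cite{JRS}. We apply it to the projections of port-based teleportation~\cite{IH}, under an additional locality constraint.
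\end{remark}

\section{Preliminaries}

\subsection{Notations}

All systems are finite dimensional and logarithms are binary. We write $\Phi^d$ for the maximally entangled state of Schmidt rank $d$, $\pi$ for a maximally mixed state, and $\re X=(X+X^\dagger)/2$. The system $B^k=B_1\cdots B_k$ consists of $k$ copies of $B$, and $F_{ij}$ swaps copies $i$ and $j$, with $F_{ii}=\1$. For $X$ on $AB^k$, its marginal on $AB_i$, regarded as an operator on $AB$, is $X_{[i]}$. For $W$ on $AB$, the operator $W_i$ acts as $W$ on $AB_i$ and trivially elsewhere.

We write
\begin{equation}
X\prec(\tau,\omega)\quad\text{if}\quad\begin{pmatrix}\tau&X\\X^\dagger&\omega\end{pmatrix}\ge0 .
\end{equation}
By purifying the block matrix, this holds if and only if $X=\tr_R\ket{u}\bra{v}$ for some purifications $u$ of $\tau$ and $v$ of $\omega$. The relation is preserved by completely positive maps, convex combinations, tensor products, and enlarging $\tau$ or $\omega$. Considering the vector $u-v$ shows that it implies
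\begin{gather}
\re X\le(\tau+\omega)/2,\label{eq:am}\\
X=\tau=\omega\quad\text{if } \tr\tau\le1,\ \tr\omega\le1,\text{ and }\re\tr X=1.\label{eq:rigid}
\end{gather}

\subsection{Extendible states and channels}

A state $\rho_{AB}$ is \emph{$k$-extendible} if some state $\omega$ on $AB^k$ has $\omega_{[i]}=\rho$ for all $i$. A channel $\cN_{AB\to A'B'}$ is \emph{$k$-extendible}~\cite{KDWW} if there is a channel $\cP_{AB^k\to A'B'^k}$, covariant under permutations of the Bobs, such that
\begin{equation}\label{eq:ext}
\cP(X)_{[i]}=\cN(X_{[i]})\qquad\text{for all operators $X$ and all $i$.}
\end{equation}
As in \cite{WWW}, a \emph{selective} $k$-extendible operation is an instrument each of whose maps has a covariant, completely positive extension obeying \eqref{eq:ext}.

The $k$-extendible channels include all 1-LOCC channels and all preparations of $k$-extendible states, and they are closed under tensor products. They are $\ell$-extendible for $\ell\le k$, as one sees by fixing the unused inputs. For $k\ge2$, comparing $i=1$ and $i=2$ in \eqref{eq:ext} shows that Bob cannot signal to Alice:
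\begin{equation}\label{eq:ns}
\tr_{B'}\circ\,\cN=\cN_0\circ\tr_B\quad\text{for some channel $\cN_0$ from $A$ to $A'$.}
\end{equation}

\subsection{Quantum divergences and unextendible entanglement}

Let $\rho$ be a state with support projection $\Pi^\rho$, and let $\sigma\ge0$ have trace at most one. Throughout, $\mathbf D$ is one of
\begin{equation}
D_{\min}(\rho\|\sigma)=-\log\tr[\Pi^\rho\sigma],\qquad
\widetilde D_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],
\end{equation}
where $\alpha\in[1/2,\infty]$, with the usual limits and support conventions. In particular, $\widetilde D_\infty=D_{\max}$, and $\widetilde D_{1/2}=-2\log F$ with $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. These divergences are additive, obey data processing, and do not increase when $\sigma$ increases. They satisfy $0\le D_{\min}\le\widetilde D_\alpha\le\widetilde D_{\alpha'}$ for $\alpha\le\alpha'$, and $\widetilde D_\alpha$ is jointly convex for $\alpha\le1$~\cite{Tom}.

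The unextendible entanglement of \cite{WWW} is
\begin{equation}
\mathbf E^u(\rho)=\tfrac12\inf_{\sigma\in\cF_\rho}\mathbf D(\rho\|\sigma),\qquad
\cF_\rho=\{\omega_{[1]}:\ \omega_{AB^2}\ge0,\ \omega_{[2]}=\rho\}.
\end{equation}
We use its values on pure states, in terms of R\'enyi entropies \cite[Secs.~III and IV]{WWW}:
\begin{equation}\label{eq:pure}
\widetilde E^u_\alpha(\psi)=H_{1/(2\alpha-1)}(\psi_A),\qquad E^u_{\min}(\psi)=H_\infty(\psi_A).
\end{equation}

\section{Quantifying three-unextendibility}\label{sec:three}

We define the free set in Section~\ref{sec:free}, establish the basic properties of the resulting measures in Section~\ref{sec:meas}, and treat additivity in Section~\ref{sec:sdp}.

\subsection{State-dependent set of free operators}\label{sec:free}

The direct analogue of $\cF_\rho$ would ask for a state on $AB^3$ with two marginals equal to $\rho$. There is none unless $\rho$ is two-extendible. We instead take two states, each with one prescribed marginal, and use the transition operators between them:
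\begin{equation}\label{eq:F3}
\cF^{(3)}_\rho\coloneqq\big\{X_{[1]}:\ X_{[1]}\ge0,\ \ X\prec(\tau,\omega)\text{ on }AB^3,\ \ \tau_{[2]}=\omega_{[3]}=\rho\big\}.
\end{equation}
The operator $X$ need not be Hermitian. The set is compact and convex, and its elements have trace at most one.

\subsection{Three-unextendible entanglement}\label{sec:meas}

\begin{definition}[Three-unextendible entanglement]
For a bipartite state $\rho$, let
\begin{equation}\label{eq:def}
\mathbf E^{(3)}(\rho)\coloneqq\tfrac12\inf_{\sigma\in\cF^{(3)}_\rho}\mathbf D(\rho\|\sigma).
\end{equation}
The special cases are written $E^{(3)}_{\min}$, $\widetilde E^{(3)}_\alpha$, and $E^{(3)}_{\max}=\widetilde E^{(3)}_\infty$.
\end{definition}

By \eqref{eq:am}, each element of $\cF^{(3)}_\rho$ lies below $(\tau_{[1]}+\omega_{[1]})/2\in\cF_\rho$. Therefore
\begin{equation}\label{eq:order}
\mathbf E^{(3)}(\rho)\ge\mathbf E^u(\rho).
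\end{equation}

\begin{theorem}[Three-extendible monotonicity]\label{thm:mono}
$\mathbf E^{(3)}$ does not increase under three-extendible channels. For $\alpha\in[1,\infty]$, $\widetilde E^{(3)}_\alpha$ does not increase on average under selective three-extendible operations.
\end{theorem}

\begin{proof}
Apply the extension of a channel $\cN$ to $X$, $\tau$, and $\omega$ in \eqref{eq:F3}. By \eqref{eq:ext}, $\cN(\cF^{(3)}_\rho)\subseteq\cF^{(3)}_{\cN(\rho)}$, and data processing gives the first claim.

For a selective operation with $\cN^y(\rho)=p_y\rho_y$ and $\sigma\in\cF^{(3)}_\rho$, the same argument gives $\cN^y(\sigma)=p_y\sigma_y$ with $\sigma_y\in\cF^{(3)}_{\rho_y}$. For $1<\alpha<\infty$, data processing and concavity of the logarithm yield
\[
\widetilde D_\alpha(\rho\|\sigma)\ge\frac1{\alpha-1}\log\sum_yp_y2^{(\alpha-1)\widetilde D_\alpha(\rho_y\|\sigma_y)}\ge\sum_yp_y\widetilde D_\alpha(\rho_y\|\sigma_y).
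\]
The endpoints follow by taking limits at fixed $\sigma$.
\end{proof}

\begin{proposition}[Faithfulness]\label{prop:faith}
For $\alpha\in[1/2,\infty]$, $\widetilde E^{(3)}_\alpha(\rho)=0$ if and only if $\rho$ is three-extendible.
\end{proposition}

\begin{proof}
If $\rho$ is three-extendible, take $X=\tau=\omega$ to be an extension. Conversely, $\widetilde E^{(3)}_\alpha(\rho)=0$ implies $\widetilde E^{(3)}_{1/2}(\rho)=0$, so $\rho\in\cF^{(3)}_\rho$ by compactness. The corresponding $X$ has trace one, so $X=\tau=\omega$ by \eqref{eq:rigid}. This is a state whose three marginals equal $\rho$.
\end{proof}

\begin{proposition}[Pure states and normalization]\label{prop:pure}
$\mathbf E^{(3)}(\psi)=\mathbf E^u(\psi)$ for every pure state $\psi$. In particular, $\mathbf E^{(3)}(\Phi^d)=\log d$.
\end{proposition}

\begin{proof}
Let $\ket\psi=\sum_i\sqrt{\lambda_i}\ket{ii}$ with $\lambda_i>0$, and let $q$ be a probability vector. Put
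\[
\ket u=\ket\psi_{AB_2}\sum_i\sqrt{q_i}\ket{iii}_{B_1B_3R},\qquad
\ket v=\ket\psi_{AB_3}\sum_i\sqrt{q_i}\ket{iii}_{B_1B_2R}.
\]
Then $X=\tr_R\ket u\bra v$ is feasible in \eqref{eq:F3}, with $X_{[1]}=\sigma_q\coloneqq\sum_i\lambda_iq_i\proj{ii}$. For $\beta=1/(2\alpha-1)$ and $q_i\propto\lambda_i^\beta$,
\[
\widetilde D_\alpha(\psi\|\sigma_q)=\frac{\alpha}{\alpha-1}\log\sum_i\lambda_i(\lambda_iq_i)^{\frac{1-\alpha}{\alpha}}=2H_\beta(\psi_A).
\]
For $\alpha=1$ take $q=\lambda$, and for $\alpha=\infty$ take $q$ uniform. For $\alpha=1/2$ and for $D_{\min}$, concentrate $q$ on a largest $\lambda_i$. In each case the upper bound matches the lower bound from \eqref{eq:pure} and \eqref{eq:order}.
\end{proof}

Every state can be prepared by teleportation, so $\mathbf E^{(3)}(\rho)\le\log\dim B$ is finite.

\begin{proposition}[Convexity and subadditivity]\label{prop:sub}
$\widetilde E^{(3)}_\alpha$ is convex for $\alpha\in[1/2,1]$, and every $\mathbf E^{(3)}$ is subadditive on tensor products.
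\end{proposition}

\begin{proof}
Mixtures and tensor products of feasible triples $(X,\tau,\omega)$ are feasible for the corresponding mixtures and tensor products of states. Now use joint convexity and additivity of the divergence, respectively.
\end{proof}

\subsection{Efficiently computable measures}\label{sec:sdp}

The constraints in \eqref{eq:F3} are semidefinite. Hence $E^{(3)}_{\min}$ and $E^{(3)}_{\max}$ are given by SDPs of size polynomial in the dimensions, and so is $\widetilde E^{(3)}_{1/2}$, because $F(\rho,\sigma)=\max\{\re\tr Z:Z\prec(\sigma,\rho)\}$~\cite{Wat}. For example,
\begin{equation}
2^{-2E^{(3)}_{\max}(\rho)}=\max\big\{\mu\ge0:\ \mu\rho\le X_{[1]},\ X\prec(\tau,\omega),\ \tau_{[2]}=\omega_{[3]}=\rho\big\}.
\end{equation}
These three measures are additive, like their counterparts of order two (proof in Appendix~\ref{app:add}).

\begin{theorem}[Additivity]\label{thm:add}
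For $E\in\{E^{(3)}_{\min},\widetilde E^{(3)}_{1/2},E^{(3)}_{\max}\}$ and all bipartite states $\rho',\rho''$,
\begin{equation}
E(\rho'\ox\rho'')=E(\rho')+E(\rho'').
\end{equation}
\end{theorem}

\section{Collapse of the higher orders}\label{sec:collapse}

The idea of the simulation is as follows. The extension channel uses the entangled state to select at most three of the $k$ Bobs, always including a Bob who holds the other half of that state. It then serves only those Bobs. The difficulty is condition \eqref{eq:ext}: the probability of selecting a given Bob must not depend on the inputs of the others.

\subsection{Shortlisting measurements}

Let $\hat A$ and $\hat B$ have dimension $d$.

\begin{definition}[Shortlisting measurement]
A $(k,d)$-shortlisting measurement is a POVM $\{G_S\}$ on $\hat A\hat B^k$, indexed by the sets $S\subseteq\{1,\dots,k\}$ with $|S|\le3$, such that
\begin{equation}\label{eq:short}
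\sum_{S\ni i}G_S=M_i\quad\text{for all }i,
\end{equation}
for some operator $M$ on $\hat A\hat B$ with $\tr[M\Phi^d]=1$.
\end{definition}

The next lemma is the main technical step (proof in Appendix~\ref{app:short}).

\begin{lemma}[Shortlisting threshold]\label{lem:short}
Let $k\ge4$. A $(k,d)$-shortlisting measurement exists if and only if $d\ge2k-5$. In that case it can be chosen covariant under permutations of the Bobs.
\end{lemma}

\subsection{Simulation of three-extendible channels}

For the converse we use \emph{flagged states}. Alice holds $A=A_1A_2A_3$ and Bob holds $B=CL$, where $C$ and each $A_a$ have dimension $D$:
\begin{equation}\label{eq:chi}
\chi^D\coloneqq\frac13\sum_{a=1}^3\Phi^D_{A_aC}\ox\proj a_L\ox\pi_{A\setminus A_a}.
\end{equation}
This state is three-extendible: assign Alice's three registers to three Bobs by a random bijection. Its support projection is $\Pi=\sum_a\Phi^D_{A_aC}\ox\proj a_L$.

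\begin{lemma}\label{lem:flag}
Let $\eta=D/(D+k-1)$. There is a POVM $\{H_S\}_{|S|\le3}$ on $AB^k$ with $\sum_{S\ni i}H_S=\eta\Pi_i$ for all $i$. Moreover, $\chi^D$ is not four-extendible for $D\ge10$.
\end{lemma}

\begin{proof}
For fixed $a$, the projections $\Phi^D_{A_aC_i}$ have pairwise products of norm $1/D$. Their block Gram matrix, and hence their sum, has norm at most $1+(k-1)/D=1/\eta$.

Measure all the flags. For each $a$, perform the measurement with one element $\eta\Phi^D_{A_aC_i}$ for each Bob $i$ whose flag is $a$, plus a failure outcome. These three measurements act on disjoint systems. Let $S$ be the set of Bobs that they return. This POVM has the stated marginals.

Summing over $i$ gives $\eta\sum_i\Pi_i\le3\,\1$. So a $k$-extension of $\chi^D$ forces $k\eta\le3$, which for $k=4$ means $D\le9$.
\end{proof}

\begin{theorem}[Optimal simulation]\label{thm:sim}
For integers $k\ge3$ and $d\ge1$, the following are equivalent.
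\begin{enumerate}
\item[(a)] $d\ge2k-5$.
\item[(b)] For every three-extendible channel $\cN_{AB\to A'B'}$, there is a channel $\cM$, $k$-extendible across $A\hat A:B\hat B$, with $\cM(Y_{AB}\ox\Phi^d_{\hat A\hat B})=\cN(Y_{AB})$ for all $Y$.
\item[(c)] Every three-extendible state can be prepared exactly from $\Phi^d$ by a $k$-extendible channel.
\end{enumerate}
\end{theorem}

\begin{proof}
All three statements hold for $k=3$, so let $k\ge4$.

(a)$\Rightarrow$(b). Let $\cP$ be a three-extension of $\cN$. For $|S|\le3$, define a channel $\cP_S$ from $AB^k$ to $A'B'^k$ as follows. Apply $\cP$ to $A$ and the Bobs in $S$, filling unused inputs with $\ket0$ and discarding unused outputs. Each Bob outside $S$ discards his input and outputs $\ket0$. Since $\cP$ is covariant, the order of $S$ is irrelevant. By \eqref{eq:ext} and \eqref{eq:ns},
\begin{equation}\label{eq:PS}
\cP_S(Y)_{[i]}=\begin{cases}\cN(Y_{[i]}),&i\in S,\\ \cN_0(\tr_{B^k}Y)\ox\proj0,&i\notin S.\end{cases}
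\end{equation}
Take a covariant shortlisting measurement from Lemma~\ref{lem:short}. The map
\[
Z\mapsto\sum_S\cP_S\big(\tr_{\hat A\hat B^k}[G_SZ]\big)
\]
is a permutation-covariant channel. By \eqref{eq:short} and \eqref{eq:PS}, its $i$th output marginal is $\cM(Z_{[i]})$, where
\[
\cM(Y)\coloneqq\cN\big(\tr_{\hat A\hat B}[MY]\big)+\cN_0\big(\tr_{B\hat A\hat B}[(\1-M)Y]\big)\ox\proj0 .
\]
So $\cM$ is $k$-extendible. It simulates $\cN$ because $\tr[M\Phi^d]=1$.

(b)$\Rightarrow$(c). Apply (b) to the channel that prepares the state.

(c)$\Rightarrow$(a). For each $D$, let $\cN$ prepare $\chi^D$ from $\Phi^d$, and let $\cP$ be its $k$-extension. With $H_S$ from Lemma~\ref{lem:flag}, the POVM $G_S=\cP^\dagger(H_S)$ satisfies \eqref{eq:short} with $M=\eta\,\cN^\dagger(\Pi)$, and $\tr[M\Phi^d]=\eta$. These POVMs all act on the fixed system $\hat A\hat B^k$, and $\eta\to1$ as $D\to\infty$. Any limit point is a $(k,d)$-shortlisting measurement, so Lemma~\ref{lem:short} gives (a).
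\end{proof}

\subsection{Consequences for additive monotones}

Call $f$ a \emph{$k$-monotone} if it assigns a real number to every bipartite state and does not increase under $k$-extendible channels. Call it \emph{faithful} if it is zero on $k$-extendible states and positive on all others.

\begin{theorem}[Collapse to order three]\label{thm:nogo}
Let $k\ge3$ and let $f$ be a $k$-monotone.
\begin{enumerate}
\item[(a)] $f(\rho)\le f(\Phi^{2k-5})$ for every three-extendible state $\rho$.
\item[(b)] If $f$ is subadditive, then $f^\infty(\rho)=\lim_nf(\rho^{\ox n})/n$ is a $3$-monotone. In particular, the additive $k$-monotones are exactly the additive $3$-monotones.
\item[(c)] If $k\ge4$ and $f(\rho^{\ox n})\ge nf(\rho)$ for all $\rho$ and $n$, then $f$ is not faithful.
\end{enumerate}
Consequently, for $k\ge2$, a faithful additive $k$-monotone exists if and only if $k\le3$.
\end{theorem}

\begin{proof}
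Part (a) follows from Theorem~\ref{thm:sim}(c).

In (b), the limit exists by Fekete's lemma. It is finite because $f$ is bounded below by its value on a fixed product state. If $\cN$ is three-extendible, so is $\cN^{\ox n}$, and Theorem~\ref{thm:sim}(b) gives
\[
f(\cN(\rho)^{\ox n})\le f(\rho^{\ox n}\ox\Phi^{2k-5})\le f(\rho^{\ox n})+f(\Phi^{2k-5}).
\]
Divide by $n$ and let $n\to\infty$. Conversely, every $3$-monotone is a $k$-monotone.

For (c), part (a) gives $nf(\chi^{10})\le f(\Phi^{2k-5})$ for all $n$. Thus $f(\chi^{10})\le0$, although $\chi^{10}$ is not $k$-extendible by Lemma~\ref{lem:flag}.

For the last claim, take $E^u_{\max}$ from \cite{WWW} when $k=2$, and $E^{(3)}_{\max}$ when $k=3$.
\end{proof}

\begin{remark}[Finiteness is needed]
The minimum of $D(\sigma\|\rho)$ over $k$-extendible $\sigma$ is monotone and faithful. It is also additive, by the argument of \cite{EAP} for the reversed relative entropy. It escapes Theorem~\ref{thm:nogo} by being infinite on an ebit.
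\end{remark}

\subsection{Stronger non-signalling constraints}

Condition \eqref{eq:ext} concerns one Bob at a time. The hierarchies of Berta, Borderi, Fawzi, and Scholz~\cite{BBFS} constrain groups of Bobs as well. Call $\cN$ \emph{fully non-signalling $k$-extendible} if there are permutation-covariant channels $\cP^j$ from $AB^j$ to $A'B'^j$, for $1\le j\le k$, with
\begin{equation}\label{eq:full}
\cP^1=\cN,\qquad \tr_{B'_j}\circ\,\cP^j=\cP^{j-1}\circ\tr_{B_j}\quad(2\le j\le k).
\end{equation}
This class contains 1-LOCC and coincides with the two-extendible channels when $k=2$. It does not collapse, because we can nest our construction and remove one Bob at a time (proof in Appendix~\ref{app:full}).

\begin{proposition}[No collapse under full non-signalling]\label{prop:full}
For each $k\ge4$ there is a finite measure $E^{(k)}_{\max}\ge0$, given by an SDP, that is monotone under fully non-signalling $k$-extendible channels, equals $\log d$ on $\Phi^d$, is superadditive on tensor products, and vanishes exactly on $k$-extendible states.
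\end{proposition}

\section{Applications for entanglement dilution}\label{sec:app}

By \eqref{eq:order}, the new measures do not tighten the distillation bounds of \cite{WWW}. They give stronger lower bounds on the cost of preparing a state.

\subsection{Exact entanglement cost}

Let $C_k(\rho)$ be the least $\log d$ such that a $k$-extendible channel maps $\Phi^d$ exactly to $\rho$. The exact cost is $C_k^\infty(\rho)=\lim_nC_k(\rho^{\ox n})/n$, where the limit exists by subadditivity.

\begin{theorem}\label{thm:cost}
For every bipartite state $\rho$ and every $k\ge3$,
\begin{equation}\label{eq:cost}
E^{(3)}_{\max}(\rho)\le C_3(\rho)\le C_k(\rho)\le C_3(\rho)+\log(2k-5).
\end{equation}
Hence $C_{k(n)}(\rho^{\ox n})/n\to C_3^\infty(\rho)\ge E^{(3)}_{\max}(\rho)$ whenever $3\le k(n)\le2^{o(n)}$. This limit is zero if and only if $\rho$ is three-extendible.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:mono} and Proposition~\ref{prop:pure}. The second is the inclusion of the channel classes, and the third follows from Theorem~\ref{thm:sim}(b). Apply \eqref{eq:cost} to $\rho^{\ox n}$ and use Theorem~\ref{thm:add} to obtain the limit and its lower bound. If $\rho$ is three-extendible, then $C_3(\rho^{\ox n})=0$. Otherwise the lower bound is positive by Proposition~\ref{prop:faith}.
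\end{proof}

The fidelity measure also bounds the usual LOCC entanglement cost $E_C$, which allows vanishing error.

\begin{corollary}
$E_C(\rho)\ge\widetilde E^{(3)}_{1/2}(\rho)$ for every bipartite state $\rho$.
\end{corollary}

\begin{proof}
By Propositions~\ref{prop:pure} and \ref{prop:sub} and $H_\infty\le H_1$, the measure is at most the entanglement of formation. It is additive, and $E_C$ is the regularized entanglement of formation~\cite{HHT}.
\end{proof}

\subsection{Examples}

\textbf{Antisymmetric state:} Let $\rho^-$ be the normalized projection onto the antisymmetric subspace of two qutrits. The three-qutrit singlet extends it, so $\mathbf E^u(\rho^-)=C_2^\infty(\rho^-)=0$. At order three we have a closed formula (proof in Appendix~\ref{app:anti}).

\begin{proposition}\label{prop:anti}
$\mathbf E^{(3)}(\rho^-)=\frac14\log3$ for each of the divergences $\mathbf D$.
\end{proposition}

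Preparing $(\rho^-)^{\ox n}$ is a two-extendible channel. By \eqref{eq:cost} and additivity, simulating it exactly at any order $k\ge3$ requires $d\ge3^{n/4}$. So no finite $d$ makes Theorem~\ref{thm:sim}(b) true for all two-extendible channels.

\textbf{Flagged states:} If Bob announces his flag, $\chi^D$ becomes $\Phi^D$. Hence $E_C(\chi^D)\ge\log D$. Nevertheless, $C_k((\chi^D)^{\ox n})\le\log(2k-5)$ for all $n$, $D$, and $k\ge3$. Certifying a cost of $r$ ebits per copy by this relaxation therefore requires $k>2^{rn-1}$. In contrast, for $D\ge10$, fully non-signalling four-extendible channels already need a positive rate, by Lemma~\ref{lem:flag} and Proposition~\ref{prop:full}.

\section{Concluding remarks}

For finite additive monotones, the resource theories of $k$-unextendibility have two distinct orders. Order two is quantified by the unextendible entanglement. Order three is quantified by the measures introduced here, and every higher order reduces to it at the optimal one-time price of $\log(2k-5)$ ebits. A finite additive monotone that detects the entanglement of a three-extendible state must therefore increase under some $k$-extendible channel, for every $k$.

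We have not determined whether $C^\infty_3=E^{(3)}_{\max}$. We also do not know whether the measures of Proposition~\ref{prop:full}, which we proved superadditive, are additive.

\begin{thebibliography}{99}
\bibitem{WWW} K. Wang, X. Wang, and M. M. Wilde, Quantifying the unextendibility of entanglement, New J. Phys. \textbf{26}, 033013 (2024), arXiv:1911.07433.
\bibitem{DPS} A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri, Complete family of separability criteria, Phys. Rev. A \textbf{69}, 022308 (2004).
\bibitem{KDWW} E. Kaur, S. Das, M. M. Wilde, and A. Winter, Phys. Rev. Lett. \textbf{123}, 070502 (2019); Phys. Rev. A \textbf{104}, 022401 (2021), arXiv:1803.10710.
\bibitem{SW1} V. Singh and M. M. Wilde, No-go theorem for heralded exact one-way key distillation, arXiv:2404.01392.
\bibitem{SW2} V. Singh and M. M. Wilde, Unextendible entanglement of quantum channels, arXiv:2407.15944.
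\bibitem{SW3} V. Singh and M. M. Wilde, Extendibility limits quantum-secured communication and key distillation, arXiv:2410.21393.
\bibitem{SHPW} V. Singh, K. Horodecki, A. Philip, and M. M. Wilde, Limiting one-way distillable secret key via privacy testing of extendible states, arXiv:2511.04438.
\bibitem{Yao} H. Yao, J. Xie, X. Zhao, C. Zhu, R. Chen, and X. Wang, Quantifying unextendibility via virtual state extension, arXiv:2510.24895.
\bibitem{BT} M. Berta and M. Tomamichel, The fidelity of recovery is multiplicative, IEEE Trans. Inf. Theory \textbf{62}, 1758 (2016).
\bibitem{FFF} K. Fang, H. Fawzi, and O. Fawzi, Generalized quantum asymptotic equipartition, arXiv:2411.04035.
\bibitem{HMT} M. Hayashi, K. Matsumoto, and Y. Tsuda, A study of LOCC-detection of a maximally entangled state using hypothesis testing, J. Phys. A \textbf{39}, 14427 (2006).
\bibitem{JRS} N. Johnston, V. Russo, and J. Sikora, Tight bounds for antidistinguishability and circulant sets of pure quantum states, Quantum \textbf{9}, 1622 (2025).
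\bibitem{IH} S. Ishizaka and T. Hiroshima, Asymptotic teleportation scheme as a universal programmable quantum processor, Phys. Rev. Lett. \textbf{101}, 240501 (2008).
\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).
\bibitem{Wat} J. Watrous, Simpler semidefinite programs for completely bounded norms, Chicago J. Theor. Comput. Sci. (2013), article 8.
\bibitem{EAP} J. Eisert, K. Audenaert, and M. B. Plenio, Remarks on entanglement measures and non-local state distinguishability, J. Phys. A \textbf{36}, 5605 (2003).
\bibitem{BBFS} M. Berta, F. Borderi, O. Fawzi, and V. B. Scholz, Semidefinite programming hierarchies for constrained bilinear optimization, Math. Program. \textbf{194}, 781 (2022).
\bibitem{HHT} P. M. Hayden, M. Horodecki, and B. M. Terhal, The asymptotic entanglement cost of preparing a quantum state, J. Phys. A \textbf{34}, 6891 (2001).
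\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

By Proposition~\ref{prop:sub}, only superadditivity remains. All sets below are nonempty, compact, convex sets of positive semidefinite operators. Write $h_\cA(W)=\max_{\sigma\in\cA}\tr[W\sigma]$. Call a triple $(\cA',\cA'',\cA)$ of sets on systems $Q'$, $Q''$, $Q'Q''$ \emph{submultiplicative} if
\[
h_\cA(W'\ox W'')\le h_{\cA'}(W')\,h_{\cA''}(W'')\qquad\text{for all }W',W''\ge0 .
\]

\emph{Step 1: extension sets.} Let $\cE_\rho$ be the set of states on $ABC$ with marginal $\rho$ on $AB$. SDP duality gives
\[
h_{\cE_\rho}(W)=\inf\{\tr[\rho Y]:Y_{AB}\ox\1_C\ge W\},
\]
since the minimization is strictly feasible. If $Y'$ and $Y''$ are feasible for $W',W''\ge0$, then $Y'\ox Y''$ is feasible for $W'\ox W''$. So $(\cE_{\rho'},\cE_{\rho''},\cE_{\rho'\ox\rho''})$ is submultiplicative.

\emph{Step 2: merging two sets.} For sets $\cA,\cB$ on a system $QR$, define a set on $Q$ by
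\[
\cA\star_R\cB\coloneqq\{\sigma\ge0:\ \sigma=\re\tr_RX,\ X\prec(\tau,\omega),\ \tau\in\cA,\ \omega\in\cB\}.
\]
We claim that for $W\ge0$,
\begin{equation}\label{eq:dual}
h_{\cA\star_R\cB}(W)=\inf_{T\ge W}\nu(T),\qquad
\nu(T)=\inf\Big\{\sqrt{h_\cA(Y)h_\cB(Z)}:\ T\ox\1_R\prec(Y,Z)\Big\},
\end{equation}
where $\nu(T)$ is defined as the maximum of $\re\tr[(T\ox\1_R)X]$ over $X\prec(\tau,\omega)$, $\tau\in\cA$, and $\omega\in\cB$.

For the first equality, enforce $\sigma\ge0$ with the multiplier $T-W\ge0$. Sion's minimax theorem applies because the triples $(X,\tau,\omega)$ form a compact convex set. For the second, fix $\tau$ and $\omega$. SDP duality, with a strictly feasible minimization, gives
\[
\max_{X\prec(\tau,\omega)}\re\tr[(T\ox\1_R)X]=\inf_{T\ox\1_R\prec(Y,Z)}\tfrac12\big(\tr[Y\tau]+\tr[Z\omega]\big).
\]
Maximize over $\tau$ and $\omega$, and apply Sion's theorem again. Rescaling $(Y,Z)$ to $(sY,Z/s)$ then turns the arithmetic mean into the geometric mean.

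Tensor products of feasible $(T,Y,Z)$ in \eqref{eq:dual} are feasible. Hence merging two submultiplicative triples, entry by entry, gives a submultiplicative triple.

\emph{Step 3: the free set.} On $AB^3$, let $\cA$ be the set of states with $\tau_{[2]}=\rho$, and $\cB$ the set of states with $\omega_{[3]}=\rho$. Then
\begin{equation}\label{eq:F3star}
\cF^{(3)}_\rho=\cA\star_{B_2B_3}\cB .
\end{equation}
The inclusion from left to right is immediate. For the other, $X\prec(\tau,\omega)$ implies
\[
F_{23}X^\dagger F_{23}\prec(F_{23}\omega F_{23},F_{23}\tau F_{23}),
\]
and this pair again lies in $\cA\times\cB$. Averaging the two triples replaces $X_{[1]}$ by $\re X_{[1]}$. By Steps 1 and 2, the triple $(\cF^{(3)}_{\rho'},\cF^{(3)}_{\rho''},\cF^{(3)}_{\rho'\ox\rho''})$ is submultiplicative.

\emph{Step 4: the three measures.} With $\cF=\cF^{(3)}_\rho$,
\begin{align}
2^{-2E^{(3)}_{\min}(\rho)}&=h_\cF(\Pi^\rho),\qquad
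2^{-\widetilde E^{(3)}_{1/2}(\rho)}=h_{\cF\star_{AB}\{\rho\}}(1),\\
2^{-2E^{(3)}_{\max}(\rho)}&=\inf\{h_\cF(W):W\ge0,\ \tr[W\rho]=1\}.\label{eq:maxdual}
\end{align}
The first identity is the definition, and the second is the fidelity SDP. The third follows from Sion's theorem, because $\mu\rho\le\sigma$ holds exactly when $\tr[W\sigma]\ge\mu$ for all such $W$. By Steps 2 and 3, each right-hand side is submultiplicative on $\rho'\ox\rho''$. This proves superadditivity. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

Let $P_i=\Phi^d_{\hat A\hat B_i}\ox\1$. Teleportation gives
\begin{equation}\label{eq:PP}
P_jP_m=\tfrac1dF_{jm}P_m=\tfrac1dP_jF_{jm}\qquad(j\ne m).
\end{equation}
For distinct $i,j,m$ we also use
\begin{equation}\label{eq:FF}
F_{ij}F_{im}=F_{jm}F_{ij}=F_{im}F_{jm}.
\end{equation}

\subsection*{Necessity}

Put $c=1/d$. Averaging the POVM over $U\ox\overline U^{\ox k}$, we may assume that $M=t\1+(1-t)\Phi^d$ with $t\in[0,1]$. Put $w=t+(1-t)c>0$.

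Let $\ket{x_j}$ be the maximally entangled vector on $\hat A\hat B_j$, with every other Bob in the state $\ket0$. For $i\ne j$, equation \eqref{eq:PP} gives $P_i\ket{x_j}=c\ket{x_i}$ and $\langle x_i|x_j\rangle=c$. Since $\bra{x_j}M_j\ket{x_j}=1$, we have $G_S\ket{x_j}=0$ whenever $j\notin S$.

Thus $\bra{x_1}G_S\ket{x_2}$ vanishes unless $S\supseteq\{1,2\}$. For $i\ge3$, the only such set containing $i$ is $\{1,2,i\}$. Using \eqref{eq:short} and then $\sum_SG_S=\1$,
\[
\bra{x_1}G_{\{1,2,i\}}\ket{x_2}=\bra{x_1}M_i\ket{x_2}=cw,\qquad
\bra{x_1}G_{\{1,2\}}\ket{x_2}=c-(k-2)cw .
\]
Moreover,
\[
\sum_{S\supseteq\{1,2\}}\bra{x_1}G_S\ket{x_1}=\bra{x_1}M_2\ket{x_1}=t+(1-t)c^2=(1+c)w-c,
\]
and the same holds for $x_2$. The Cauchy--Schwarz inequality now gives
\[
2(k-2)cw-c\le\sum_{S\supseteq\{1,2\}}\big|\bra{x_1}G_S\ket{x_2}\big|\le(1+c)w-c .
\]
Since $w>0$, this says $2(k-2)c\le1+c$, that is, $d\ge2k-5$.

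\subsection*{Sufficiency}

Let $d\ge2k-5$. Then also $d\ge k-1$, because $k\ge4$. Set
\[
M=\frac{\1+d\,\Phi^d}{d+1},\qquad K_{ij}=\frac{\1+F_{ij}}{d(d+1)} .
\]
By \eqref{eq:PP} and \eqref{eq:FF},
\begin{equation}\label{eq:PMP}
P_jM_iP_m=\begin{cases}
P_jP_m,&i\in\{j,m\},\\
P_m/d,&j=m\ne i,\\
F_{jm}K_{ij}P_m,&i,j,m\text{ distinct}.
\end{cases}
\end{equation}
We first construct the blocks $P_jG_SP_m$ and then recover $G_S$.

\emph{Step 1: diagonal blocks.} For $m\in S$ and $|S|\le3$, define $\Delta_{S,m}$ by
\begin{align*}
\Delta_{\{i,j,m\},m}&=K_{ij},\\
\Delta_{\{j,m\},m}&=\frac{\1}{d}-\sum_{i\notin\{j,m\}}K_{ij},\\
\Delta_{\{m\},m}&=\Big(1-\frac{k-1}{d}\Big)\1+\sum_{\{i,j\}\not\ni m}K_{ij},
\end{align*}
where the last sum is over unordered pairs. These operators act only on the Bobs other than $m$, so they commute with $P_m$. They are positive semidefinite: the second because $2(k-2)\le d+1$, and the third because $k-1\le d$. Direct summation gives
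\begin{equation}\label{eq:sums}
\sum_{S\ni m}\Delta_{S,m}=\1,\qquad\sum_{S\supseteq\{j,m\}}\Delta_{S,m}=\frac{\1}{d}\quad(j\ne m).
\end{equation}
In the first sum, each $K_{ij}$ has total coefficient $1-2+1=0$.

\emph{Step 2: positive block matrices.} For $1\le|S|\le3$, let $g_S$ be the $k\times k$ block matrix with
\[
(g_S)_{jm}=F_{jm}\Delta_{S,m}P_m\quad\text{if }j,m\in S,
\]
and zero blocks otherwise. Fix $m\in S$. For $j\in S$, conjugation by $F_{jm}$ maps $\Delta_{S,m}P_m$ to $\Delta_{S,j}P_j$. Hence, for $i,j\in S$,
\begin{equation}\label{eq:gram}
F_{im}(\Delta_{S,m}P_m)F_{jm}=F_{im}F_{jm}\Delta_{S,j}P_j=F_{ij}\Delta_{S,j}P_j=(g_S)_{ij}.
\end{equation}
The middle equality is immediate if two of $i,j,m$ coincide. Otherwise $\Delta_{S,j}=K_{im}$, and it follows from \eqref{eq:FF} and $F_{im}K_{im}=K_{im}$. Since $\Delta_{S,m}P_m\ge0$, equation \eqref{eq:gram} shows that $g_S\ge0$.

\emph{Step 3: marginals.} Let $V$ be the block row $(P_1\ \cdots\ P_k)$, so that $(V^\dagger ZV)_{jm}=P_jZP_m$. Then
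\begin{equation}\label{eq:gs}
\sum_Sg_S=V^\dagger V,\qquad\sum_{S\ni i}g_S=V^\dagger M_iV .
\end{equation}
The first identity follows from \eqref{eq:sums} and \eqref{eq:PP}. For the second, compare the $(j,m)$ block with \eqref{eq:PMP}. If $i\in\{j,m\}$, every contributing set contains $i$, so the first identity applies. If $j=m\ne i$, use the second sum in \eqref{eq:sums}. If $i,j,m$ are distinct, only $S=\{i,j,m\}$ contributes, and it gives $F_{jm}K_{ij}P_m$.

\emph{Step 4: the measurement.} Let $V^+$ be the Moore--Penrose inverse of $V$. Then $Q=VV^+$ projects onto the span of the ranges of the $P_i$. The positive operators $G'_S=(V^+)^\dagger g_SV^+$ satisfy
\[
\sum_SG'_S=Q,\qquad\sum_{S\ni i}G'_S=QM_iQ=M_i-\frac{\1-Q}{d+1},
\]
by \eqref{eq:gs}. Finally, put
\[
G_S=G'_S\quad(|S|=2,3),\qquad G_{\{i\}}=G'_{\{i\}}+\frac{\1-Q}{d+1},\qquad G_\emptyset=\Big(1-\frac{k}{d+1}\Big)(\1-Q).
\]
This is a POVM because $k\le d+1$, and it satisfies \eqref{eq:short}. Every step is covariant under permutations of the Bobs. \hfill$\blacksquare$

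\section{Proof of Proposition~\ref{prop:full}}\label{app:full}

Consider operators $\tau^j,\omega^j,X^j$ on $AB^j$ subject to $\tau^k_{[k]}=\rho$ and
\begin{equation}\label{eq:chain}
\omega^j_{[j]}=\rho,\qquad X^j\prec(\tau^j,\omega^j),\qquad\tau^{j-1}=\re\tr_{B_j}X^j\ge0\qquad(2\le j\le k).
\end{equation}
Let $\cF^{(k)}_\rho$ be the set of resulting operators $\tau^1$. Define $E^{(k)}_{\max}$ as in \eqref{eq:def}, with this set and $D_{\max}$. The constraints are semidefinite, and every $\tau^j$ has trace at most one by \eqref{eq:am}.

\emph{Monotonicity.} Apply $\cP^j$ to the operators with index $j$. By \eqref{eq:full} and covariance, the result satisfies the constraints for $\cN(\rho)$ and ends in $\cN(\tau^1)$. Now use data processing.

\emph{Faithfulness.} If $\rho$ is $k$-extendible, let $X^j=\tau^j=\omega^j$ be the marginals of an extension. Conversely, if $E^{(k)}_{\max}(\rho)=0$, compactness gives a solution with $\tau^1=\rho$. Applying \eqref{eq:rigid} for $j=2,\dots,k$ in turn gives $X^j=\tau^j=\omega^j$. Each $\tau^j$ is then a marginal of $\tau^k$, so $\tau^k_{[j]}=\rho$ for every $j$.

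\emph{Superadditivity.} The set $\cF^{(k)}_\rho$ is obtained from extension sets by the merges $\star_{B_k},\dots,\star_{B_2}$. Steps 1 and 2 of Appendix~\ref{app:add} make it submultiplicative, and formula \eqref{eq:maxdual} holds for it with the same proof.

\emph{Normalization.} Iterating \eqref{eq:am} shows that $\tau^1$ lies below a convex combination of $\tau^k_{[1]}$ and the $\omega^j_{[1]}$, all of which belong to $\cF_\rho$. So $E^{(k)}_{\max}(\Phi^d)\ge E^u_{\max}(\Phi^d)=\log d$.

For the upper bound, define vectors on $AB^jR$ by
\[
\ket{u_j}=\frac1d\sum_i\ket i^{\ox(j+2)},\qquad
\ket{v_j}=\ket{\Phi^d}_{AB_j}\ox\frac1{\sqrt d}\sum_i\ket i^{\ox j}_{B^{j-1}R}.
\]
Take $\omega^j=\tr_R\proj{v_j}$, $X^k=\tau^k=\omega^k$, and $X^j=\tr_R\ket{u_j}\bra{v_j}$ for $2\le j<k$. Then
\[
\tau^{k-1}=\pi_A\ox\frac1d\sum_i\proj i^{\ox(k-1)},\qquad \tau^j=\frac1{d^2}\sum_i\proj i^{\ox(j+1)}\quad(j\le k-2).
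\]
Thus $\tau^j\ge\tr_R\proj{u_j}$ for $j<k$, and \eqref{eq:chain} holds. Since $\tau^1\ge\Phi^d/d^2$, we get $E^{(k)}_{\max}(\Phi^d)\le\log d$. Finiteness on all states follows by teleportation. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:anti}}\label{app:anti}

Let $\Pi$ be the antisymmetric projection, and let $h$ be the maximum of $\tr[\Pi\sigma]$ over $\sigma\in\cF^{(3)}_{\rho^-}$. Twirling an optimizer by $U\ox U$ gives a feasible $\sigma\ge h\rho^-$. So $E^{(3)}_{\min}(\rho^-)=E^{(3)}_{\max}(\rho^-)=-\frac12\log h$, and it suffices to show that $h=1/\sqrt3$.

By \eqref{eq:dual} and \eqref{eq:F3star}, $h=\inf_{T\ge\Pi}\nu(T)$. The function $\nu$ is convex, homogeneous, and invariant under $U\ox U$. We may therefore restrict to $T=\Pi+s(\1-\Pi)$ with $s\ge0$. For these operators,
\[
\nu(T)=\|\Pi_3T_1\Pi_2\| .
\]
Indeed, every admissible $X$ satisfies $X=\Pi_2X\Pi_3$ and $\|X\|_1\le1$. Conversely, if $u$ and $v$ are unit vectors in the ranges of $\Pi_2$ and $\Pi_3$, then the $U^{\ox4}$ twirl of $\ket u\bra v$ is admissible.

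Give $A$ the index $0$, so that $\Pi_i=(\1-F_{0i})/2$. The norm above equals that of the Hermitian operator
\[
L_s=F_{23}\Pi_3T_1\Pi_2=\Pi_2\Big(\frac{1+s}2F_{23}-\frac{1-s}2F_{23}F_{01}\Big)\Pi_2 .
\]
The irreducible representations of $S_4$ that occur in $(\mathbb C^3)^{\ox4}$ are $[4]$, $[3,1]$, $[2,2]$, and $[2,1,1]$. We evaluate $L_s$ on the range of $\Pi_2$ in each.
\begin{itemize}
\item In $[4]$, $\Pi_2=0$.
\item Realize $[3,1]$ on the sum-zero vectors of $\mathbb C^4$, with standard basis $e_0,\dots,e_3$. The range is spanned by $e_0-e_2$, and $L_s=(1+s)/4$.
\item In $[2,2]$, the range is one dimensional, $F_{23}F_{01}=\1$, and $F_{23}$ compresses to $1/2$. So $L_s=(3s-1)/4$.
\item Realize $[2,1,1]$ as $[3,1]$ times the sign. The range has the orthonormal basis $(1,-1,1,-1)/2$ and $(e_1-e_3)/\sqrt2$, in which
\[
L_s=\begin{pmatrix}(1-s)/2&(1+s)/\sqrt8\\(1+s)/\sqrt8&-(1+s)/4\end{pmatrix}.
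\]
\end{itemize}
The last matrix has characteristic polynomial $p(x)=x^2-\frac{1-3s}4x-\frac{1+s}4$, and
\[
p\big(\pm1/\sqrt3\big)=(1-3s)(1\mp\sqrt3)/12 .
\]
If $s\ne1/3$, one of these two values is negative, so $\|L_s\|>1/\sqrt3$. At $s=1/3$ the eigenvalues are $1/3$, $0$, and $\pm1/\sqrt3$. Hence $h=1/\sqrt3$. \hfill$\blacksquare$

\end{document}
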